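# The Price of a Disentangled Causal Prior Is One Nat

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the distribution of causally related factors can lie from the causal prior of DEAR (Shen et al., 2022), which passes independent noises through a linear acyclic system and then through element-wise maps. We allow any graph, any noise distributions, any monotone output maps and any number of unsupervised latent nodes. The family is still not universal: it cannot approximate a pinwheel of five clusters in the plane. Its error is nevertheless bounded. Every distribution with finite total correlation is within one nat of the family in Kullback-Leibler divergence, in every dimension. We prove that this constant is sharp, and that the sharp constant in total variation is $1-1/e$. The lower bounds come from a new anti-concentration inequality for linear mixtures of arbitrary independent variables.

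**Keywords:** disentanglement, causality, universal approximation, anti-concentration

## 1. Introduction

Suppose that data $x$ are generated from factors $\xi\in\mathbb R^m$ with distribution $p_\xi$. A generative model whose latent coordinates reproduce these factors needs a prior that can reproduce $p_\xi$. Shen et al. (2022) observed that an independent prior cannot do so when the factors are causally related. Their method, DEAR, uses the structural causal model (SCM) of Yu et al. (2019) instead:
$$z=f\big((I-A^\top)^{-1}h(\epsilon)\big),\qquad \epsilon\sim\mathcal N(0,I_k). \tag{1}$$
Here $A$ is the weighted adjacency matrix of a directed acyclic graph (DAG), and $f,h$ act element-wise. The guarantee for DEAR rests on their Assumption 1, that $p_\xi$ belongs to this family.

The latent dimension of DEAR exceeds the number of supervised factors. The spare coordinates are modeled separately there, but nothing prevents us from including them in the SCM as hidden causes. This raises a question that, to our knowledge, has not been asked:

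> With enough unsupervised nodes, can (1) approximate every distribution of factors? If it cannot, how large is the unavoidable loss?

Counting parameters does not help, because the width and the noise distributions are unrestricted. Moment arguments do not help either, because the unknown map $f$ destroys everything about a coordinate except its order. Our contributions are the following.

- We give an explicit distribution of two factors that (1) cannot approximate at any width. In contrast, (1) reproduces every joint distribution of binary attributes.
- We show that, with unlimited width, the loss is at most one nat whenever the loss of an independent prior is finite.
- We prove that one nat is sharp as $m\to\infty$, already for one cause with $m-1$ effects. On the same examples, every prior of subexponential width loses order $m$ nats, as an independent prior does.

**Notation.** We write $[y]_i$ for the $i$-th coordinate of $y$. For intervals, $I<J$ means that every point of $I$ is smaller than every point of $J$. Logarithms are natural. The Kullback-Leibler divergence is $D_{\rm KL}(p,q)$, and $\mathrm{TV}(p,q)=\sup_B|p(B)-q(B)|$. The total correlation $\mathrm{TC}(p)$ is the divergence from $p$ to the product of its marginals. Constants in $O(\cdot)$ are absolute.

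**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the approximation problem. Section 4 states the main results, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2. Related work

**Post-nonlinear mixtures and factor copulas.** With hidden nodes, (1) is an overcomplete version of the post-nonlinear mixture of Taleb and Jutten (1999). Its copulas are the linear factor copulas of Oh and Patton (2017), with arbitrary factor distributions. The theory of such models concerns identifiability (Zhang and Hyvärinen, 2009), tail dependence and estimation. Feldman and Gu (2026) study identifiability for deeper latent copulas. We know of no previous determination of the approximation error at unlimited width.

**Expressiveness of flows.** Sufficiently many alternating rotations and element-wise maps give a universal approximator (Chen and Gopinath, 2000; Meng et al., 2020). Koehler et al. (2021) study the depth that normalizing flows require. Our lower bounds concern a single linear layer, but place no restriction on its width, conditioning or number of parameters.

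**Anti-concentration.** The constant $1/e$ appears in the edge-statistics problem of Alon et al. (2020). Fox, Kwan and Sauermann (2021) obtain it as a bound on point probabilities of certain polynomials in sparse Bernoulli variables. Our upper bound uses the extremal mechanism from that literature, in which exactly one of many rare events occurs. Fox, Kwan and Spink (2023) bound the probability that a random signed sum of vectors lies in a set in convex position. These are the closest results to our Lemma 7. That lemma permits arbitrary source distributions, and boxes of uncontrolled size in place of points. Both features are needed to handle $h$ and $f$.

## 3. Problem setting

In this section, we define the family of priors, connect it to the DEAR objective, and treat binary attributes.

### 3.1 The causal prior with hidden nodes

**Definition 1 (Prior family).** For $k\ge m$, let $\mathcal P_{m,k}$ be the set of distributions of the first $m$ coordinates of (1). Here $A$ is any weighted DAG on $k$ nodes, the components of $h$ are measurable, and the components of $f$ are monotone. Put
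$$\Delta(p)=\inf_{k\ge m}\ \inf_{q\in\mathcal P_{m,k}}D_{\rm KL}(p,q).$$

DEAR needs $f$ to be invertible in order to perform interventions, and a continuous invertible function on the line is monotone. The composite prior of Shen et al. (2022) has its supervised marginal in $\mathcal P_{m,m}$.

Every member of $\mathcal P_{m,k}$ has a representation
$$[z]_i=f_i([Y]_i),\qquad Y=\sum_{j=1}^k\eta_jb_j, \tag{2}$$
with fixed $b_j\in\mathbb R^m$ and independent real *sources* $\eta_j=h_j([\epsilon]_j)$. Our lower bounds use only (2). By changing signs of coordinates of the $b_j$, we may take every $f_i$ nondecreasing. Preimages of ordered intervals are then ordered intervals.

Conversely, let all edges go from hidden nodes to supervised nodes, and let $f$ be the identity. This realizes
$$Y=(\eta_1,\dots,\eta_m)+\sum_{j>m}\eta_jb_j \tag{3}$$
for arbitrary vectors $b_j$ and arbitrary source distributions. Our constructions use only (3).

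### 3.2 Generative loss of a disentangled encoder

The generative loss of DEAR is $L_{\rm gen}=D_{\rm KL}(q_E(x,z),p_{G,F}(x,z))$, where $E$, $G$ and $F$ are the encoder, generator and prior. Suppose that the first $m$ coordinates of $E(x)$ equal $\xi$, and that the prior has supervised marginal $q$. The chain rule gives
$$L_{\rm gen}\ge D_{\rm KL}(p_\xi,q).$$
Equality holds if the encoder draws its remaining coordinates from their conditional distribution under the prior, and the generator is $q_E(x\mid z)$. Thus $\Delta(p_\xi)$ is the infimal generative loss of such an encoder at infinite capacity.

Our lower bounds depend only on the order of intervals in each coordinate. They therefore also apply when the encoder outputs $g_i([\xi]_i)$ with strictly monotone $g_i$.

### 3.3 Universality for binary attributes

**Proposition 2.** Every distribution on $\{-1,1\}^m$ is the distribution of the sign vector of some member of $\mathcal P_{m,m+2^m}$.

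The construction is the familiar encoding of a decision list (Rivest, 1987) by geometrically growing weights. It shows that one threshold per factor cannot reveal any limitation of a wide prior.

## 4. Capacity of the causal prior

We first show that universality fails, and then determine the worst-case error.

### 4.1 An obstruction with two factors

Given intervals $I_1<\dots<I_5$ and $J_1<\dots<J_5$, the *pinwheel* consists of the five cells
$$\mathsf L=I_1\times J_2,\quad \mathsf T=I_2\times J_5,\quad \mathsf C=I_3\times J_3,\quad \mathsf B=I_4\times J_1,\quad \mathsf R=I_5\times J_4.$$
They are arranged as follows:
$$\begin{matrix}\cdot&\mathsf T&\cdot&\cdot&\cdot\\ \cdot&\cdot&\cdot&\cdot&\mathsf R\\ \cdot&\cdot&\mathsf C&\cdot&\cdot\\ \mathsf L&\cdot&\cdot&\cdot&\cdot\\ \cdot&\cdot&\cdot&\mathsf B&\cdot\end{matrix}$$

**Theorem 3 (Non-universality).** For no $k$ does a member of $\mathcal P_{2,k}$ give probability at least $0.19$ to each cell of a pinwheel and at least $1-10^{-4}$ to their union.

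Take $p_\xi$ uniform on a pinwheel of open unit squares. This is an additive noise model with one cause and one effect. By Theorem 3, it is not even a weak limit of priors of growing width, and Pinsker's inequality gives $\Delta(p_\xi)>0$. The conflict between disentanglement and generation that Shen et al. (2022) found for independent priors therefore occurs for the causal prior too.

### 4.2 One nat suffices

The best independent prior loses $\mathrm{TC}(p_\xi)$, which can be arbitrarily large. Hidden nodes reduce this loss to a universal constant.

**Theorem 4 (Upper bound).** Let $p$ be a density on $\mathbb R^m$. Then
$$\inf_k\inf_{q\in\mathcal P_{m,k}}\mathrm{TV}(p,q)\le1-1/e.$$
If $\mathrm{TC}(p)<\infty$, then $\Delta(p)\le1$. Both bounds hold with $f$ equal to the identity.

The proof assigns a rarely active hidden node to each cell of a histogram. With probability about $1/e$, exactly one node is active, and the output is a sample from the histogram.

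### 4.3 One nat is necessary

This construction wastes most of its mass and makes no use of $f$. Nevertheless, it is asymptotically optimal in the worst case.

**Theorem 5 (Lower bound).** There are absolute constants $c,C>0$ with the following property. For every sufficiently large $m$, there is an additive noise model $p$ with one cause, $m-1$ effects and $\mathrm{TC}(p)\le m\log3$, such that for all $k$ and all $q\in\mathcal P_{m,k}$,
$$D_{\rm KL}(p,q)\ge1-Ce^{-cm},\qquad \mathrm{TV}(p,q)\ge1-1/e-Ce^{-cm}.$$
If $k\le e^{cm}$, then $D_{\rm KL}(p,q)\ge cm$.

Together, Theorems 4 and 5 answer our question:
$$\lim_{m\to\infty}\ \sup_p\ \Delta(p)=1,$$
where the supremum is over densities on $\mathbb R^m$ with finite total correlation. The proof of Theorem 5 uses only three ordered levels per effect. By Proposition 2, two levels would not suffice.

The main tool is an inequality for families of sets with few additive relations.

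**Definition 6 (Separated family).** Let $K_1,\dots,K_n\subseteq\mathbb R^m$ be disjoint Borel sets, and call $a$ the *label* of the points of $K_a$. The family is *separated* if the following conditions hold.

- **S1.** If four labeled points satisfy $y_1+y_2=y_3+y_4$, then one of $y_1,y_2$ shares its label with one of $y_3,y_4$.
- **S2.** For distinct $a,b,c$, the difference sets $K_a-K_a$ and $K_b-K_c$ are disjoint.
- **S3.** Every line meets at most two of the sets.

**Lemma 7 (Anti-concentration).** Let $Y=\sum_{j=1}^k\eta_jb_j$ with independent real $\eta_j$. Let $(K_a)$ be separated, with $\mathbb P(Y\in K_a)\le\alpha$ for every $a$, where $0<\alpha<1$. Then
$$\mathbb P\Big(Y\in\bigcup_aK_a\Big)\le\min\Big\{\frac1e+O(\alpha^{1/72}),\ O(k\alpha^{1/24})\Big\}.$$

The proof shows that the mechanism of Theorem 4 is forced. The sources can be divided into blocks, each with an activation event of its own, so that a label almost never appears unless exactly one block is active.

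## 5. Conclusion

We showed that the SCM prior of DEAR is not universal, however many hidden nodes it has. Its worst-case loss over all dimensions is exactly one nat, and achieving a bounded loss can require exponential width. Our hard examples are additive noise models, so a prior with nonlinear functions on its edges represents them without hidden nodes.

We have not determined the worst-case loss for any fixed $m\ge2$. The constants $10^{-4}$ and $c$ are not optimized, so the results do not quantify the loss on any particular data set.

## Appendix A. Proofs

### A.1 Preliminaries

The following lemma contains the geometry behind Theorem 3. Its key step is the double cancellation argument of conjoint measurement (Luce and Tukey, 1964).

**Lemma 8.** Let $\mathcal U$ be a finite subset of a line in $\mathbb R^2$, and let $\mathcal V\subset\mathbb R^2$ be finite. Suppose that $\mathcal U+\mathcal V$ lies in a pinwheel and meets all five cells. Then the cell of $u+v$ does not depend on $u\in\mathcal U$.

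*Proof.* A quarter turn maps pinwheels to pinwheels. We may thus order $\mathcal U$ so that both coordinates are nondecreasing, with first point $u_-$ and last point $u_+$. Regard $u$ as time and $u+v$ as the position of a particle $v$. Each particle moves forward within one of the chains
$$\mathsf L\to\mathsf T,\qquad \mathsf L\to\mathsf C\to\mathsf R,\qquad \mathsf B\to\mathsf R,$$
possibly skipping cells. The relative position of two particles never changes.

Suppose that $v_1$ moves from $\mathsf L$ to $\mathsf T$. A particle that visits $\mathsf C$ or $\mathsf R$ ends below $v_1$, so it starts in $\mathsf L$ or $\mathsf B$.

We claim that some particle $v_3$ moves from $\mathsf B$ to $\mathsf R$. Take a particle that ends in $\mathsf R$. If it starts in $\mathsf B$, the claim holds. If it starts in $\mathsf L$, then a particle starting in $\mathsf B$ lies to its right, and so also ends in $\mathsf R$.

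Let $v_2$ be in $\mathsf C$ at time $u_0$. It starts in $\mathsf L$, hence above $v_3$, and therefore ends in $\mathsf R$. Since $v_1$ is above $v_2$ and $v_3$ is below it, the cells are

| | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|
| $u_-$ | $\mathsf L$ | $\mathsf L$ | $\mathsf B$ |
| $u_0$ | $\mathsf T$ | $\mathsf C$ | $\mathsf B$ |
| $u_+$ | $\mathsf T$ | $\mathsf R$ | $\mathsf R$ |

In the first coordinate, this gives
$$u_-+v_2<u_0+v_1,\qquad u_++v_1<u_-+v_3,\qquad u_0+v_3<u_++v_2.$$
The left and right sides have the same sum, a contradiction.

So no particle moves from $\mathsf L$ to $\mathsf T$. After a half turn and a reversal of time, the same argument shows that none moves from $\mathsf B$ to $\mathsf R$. Hence some particle stays in $\mathsf T$ and some particle stays in $\mathsf B$. A particle starting in $\mathsf L$ remains to the left of the former, and a particle starting in $\mathsf C$ remains to the left of the latter. No particle changes its cell. ∎

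### A.2 Proof of Proposition 2

Let $s_1,\dots,s_n$ be the sign vectors with positive probabilities $w_1,\dots,w_n$, and put $W_j=w_1+\dots+w_j$. In (3), take $\eta_{m+j}$ Bernoulli with mean $w_j/W_j$, take $b_{m+j}=2^js_j$, and let $\eta_1,\dots,\eta_m$ be uniform on $(-1,1)$.

The first hidden node is always active. The last active one is the $j$-th with probability
$$\frac{w_j}{W_j}\prod_{l>j}\frac{W_{l-1}}{W_l}=w_j.$$
In that case $Y$ has sign vector $s_j$, because $2^j-\sum_{1\le l<j}2^l=2$. ∎

### A.3 Proof of Theorem 3

Suppose that such a prior exists, and put $\varepsilon=10^{-4}$. The preimages of the cells under $f$ form a pinwheel for the vector $Y$ in (2). Let $\ell(y)$ be the cell containing $y$, with $\ell(y)=*$ outside the pinwheel.

For a set $S$ of sources, write $Y=U+V$ with $U=\sum_{j\in S}\eta_jb_j$. Let $U'$ be an independent copy of $U$, and define
$$\iota(S)=\mathbb P\big(\ell(U+V)\ne\ell(U'+V)\big).$$
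Resampling two disjoint sets in turn shows that $\iota(S\cup T)\le\iota(S)+\iota(T)$.

**Step I.** We show that $\iota(\{j\})\le100\varepsilon$ for every $j$.

Let $\kappa$ be the probability that $U+V$ and $U'+V$ lie in two different cells, so that $\iota(\{j\})\le\kappa+2\varepsilon$. Assume $\kappa>0$, and draw $(u,u',v)$ from $(U,U',V)$ conditioned on this event. Independently, for each cell $a$, draw $(u_a,v_a)$ from $(U,V)$ conditioned on $\ell(U+V)=a$.

The points $u,u',u_a$ are collinear. By Lemma 8, one of the following points lies outside the pinwheel:

- the 20 points $u_a+v_b$ with $a\ne b$;
- the 15 points $u+v_a$, $u'+v_a$ and $u_a+v$.

Conditioning on an event of probability $t$ multiplies probabilities by at most $1/t$, and every cell has probability at least $1/6$. So a point of the first kind is outside with probability at most $36\varepsilon$, and a point of the second kind with probability at most $6\varepsilon/\kappa$. Therefore $1\le720\varepsilon+90\varepsilon/\kappa$, which gives $\kappa\le98\varepsilon$.

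**Step II.** We show that $\iota(S)\le1/25$ implies $\iota(S)\le106\varepsilon$.

Assume $\iota(S)>0$. By averaging over the distribution of $U$, there is a point $u_0$ with
$$\frac{\mathbb P(\ell(u_0+V)\ne\ell(U+V))}{\iota(S)}+\frac{\mathbb P(\ell(u_0+V)=*)}{\varepsilon}\le2.$$
In particular, $u_0+V$ falls in each cell with probability at least $0.19-0.08>1/10$. Now let $\kappa$ be the probability that $u_0+V$ and $U+V$ lie in two different cells. The triangle inequality gives $\iota(S)\le2(\kappa+3\varepsilon)$.

If $\kappa>0$, draw $(u,v)$ conditioned on this event. Independently, for each cell $a$, draw $v_a$ conditioned on $\ell(u_0+V)=a$. By Lemma 8 with $\mathcal U=\{u_0,u\}$, one of the five points $u+v_a$ is outside the pinwheel. Hence $1\le50\varepsilon/\kappa$, and $\iota(S)\le106\varepsilon$.

**Step III.** Since $206\varepsilon<1/25$, Steps I and II give $\iota(\{1,\dots,t\})\le106\varepsilon$ for every $t$, by induction. But no value of $\ell(Y)$ has probability above $0.24$, so $\iota(\{1,\dots,k\})\ge0.76$. This is a contradiction. ∎

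### A.4 Proof of Theorem 4

Let $\pi$ be the product of the marginals of $p$. Fix $R,s>0$ and $\gamma\in(0,1)$. Put
$$D=\{y:\|y\|\le R,\ p(y)\le R\},\qquad g=p\mathbf 1_D.$$
Let $g_s$ be obtained by averaging $g$ over the cubes of the grid $s\mathbb Z^m$. Finitely many cubes $y_j+[0,s)^m$ have positive $g$-mass $w_j$, and $\sum_jw_j\le1$.

In (3), take $b_{m+j}=y_j$, and let $\eta_{m+j}$ be Bernoulli with mean $w_j/(1+w_j)$. For $i\le m$, let $\eta_i$ be uniform on $[0,s)$ with probability $1-\gamma$, and drawn from the $i$-th marginal of $p$ otherwise.

No hidden node is active with probability $\prod_l(1+w_l)^{-1}\ge1/e$. Only the $j$-th is active with probability $w_j\prod_l(1+w_l)^{-1}\ge w_j/e$. The density $q$ of $Y$ therefore satisfies
$$q\ge e^{-1}\big[(1-\gamma)^mg_s+\gamma^m\pi\big].$$

Suppose $\mathrm{TC}(p)<\infty$. Using the first term on $D$ and the second on $D^c$, we get
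$$D_{\rm KL}(p,q)\le1-m\log(1-\gamma)+\int g\log\frac g{g_s}+\int_{D^c}p\log\frac p{\gamma^m\pi}.$$
The first integral equals $\int g\log g-\int g_s\log g_s$. It tends to zero as $s\to0$, by Lebesgue differentiation and bounded convergence. The second tends to zero as $R\to\infty$, because $p\log(p/\pi)$ is integrable. Letting $s\to0$, then $R\to\infty$, then $\gamma\to0$ gives $\Delta(p)\le1$.

For any density $p$, the same limits give
$$1-\mathrm{TV}(p,q)=\int\min(p,q)\ge e^{-1}(1-\gamma)^m\int\min(g,g_s)\longrightarrow e^{-1}.\qquad∎$$

### A.5 Proof of Lemma 7

Put $\delta=\alpha^{1/6}$ and $\theta=\delta^{1/4}$. Let $\Lambda$ be the event that $Y$ has a label, let $\ell$ be that label, and put $M=\mathbb P(\Lambda)$. We may assume $M>0$. For a set $S$ of sources, define
$$r_S(a)=\mathbb P(Y\in K_a\mid\eta_S),\qquad \rho_S=r_S(\ell)\ \text{ on }\Lambda.$$
Thus $\rho_S$ is the probability that the label survives when all sources outside $S$ are resampled. We have $\rho_\emptyset\le\alpha$ and $\rho_{\{1,\dots,k\}}=1$.

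Every event involving $\rho$ is understood to be a subset of $\Lambda$. We write $H\lesssim H'$ if $\mathbb P(H\setminus H')=O(\theta)$.

**Step I.** We prove two inequalities. Together they say that, across any split of the sources, exactly one side carries the label, up to a small error.

First, for disjoint $S,T,W$ and positive $s,t,w$,
$$\mathbb P(\rho_{S\cup W}\ge s,\ \rho_{T\cup W}\ge t,\ \rho_W\le w)\le\frac w{st}. \tag{4}$$
Indeed, given $\eta_W$, the variables $r_{S\cup W}(a)$ and $r_{T\cup W}(a)$ are independent, each with mean $r_W(a)$. By Markov's inequality, they reach $s$ and $t$ together with probability at most $r_W(a)^2/(st)$. Summing over the labels with $r_W(a)\le w$ proves (4). In particular, for disjoint $S,T$,
$$\{\rho_S\ge\delta\}\lesssim\{\rho_T<\delta\}. \tag{5}$$

Second, for every $S$,
$$\{\rho_S<\delta\}\lesssim\{\rho_{S^c}\ge\delta\}. \tag{6}$$
To see this, view $H=\{\rho_S<\delta,\ \rho_{S^c}<\delta\}$ as a set of pairs $(u,v)=(\eta_S,\eta_{S^c})$. Take an independent copy $(u',v')$. By two applications of Cauchy-Schwarz, all four pairs $(u,v),(u',v'),(u,v'),(u',v)$ lie in $H$ with probability at least $\mathbb P(H)^4$. Moreover,
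$$Y(u,v)+Y(u',v')=Y(u,v')+Y(u',v).$$
When all four lie in $H$, condition S1 shows that two pairs sharing an argument have the same label. There are four such choices. By the definition of $H$, each has probability at most $\delta$. Hence $\mathbb P(H)^4\le4\delta$, which proves (6).

**Step II.** We locate the sources that carry the label.

Let $H_t=\{\rho_{\{1,\dots,t\}}\ge\delta\}$, so that $H_0=\emptyset$ and $H_k=\Lambda$. Let $s\le t$. By (5) and then (6),
$$H_s\lesssim\{\rho_{\{t+1,\dots,k\}}<\delta\}\lesssim H_t. \tag{7}$$
For the block $I=\{s+1,\dots,t\}$, put $R_I=H_t\setminus H_s$. We claim that
$$R_I\lesssim\{\rho_{I^c}<\delta^2\},\qquad \Lambda\setminus R_I\lesssim\{\rho_{I^c}\ge\delta\}. \tag{8}$$
Each deduction in the next two paragraphs discards an event of probability $O(\theta)$.

On $R_I$ we have $\rho_{\{1,\dots,t\}}\ge\delta$, and (6) gives $\rho_{\{s+1,\dots,k\}}\ge\delta$. Then (4) with $W=I$ and $w=\delta^3$ gives $\rho_I>\delta^3$. Finally, (4) with $W=\emptyset$ and $w=\alpha=\delta^6$ gives $\rho_{I^c}<\delta^2$.

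On $\Lambda\setminus R_I$, either $\rho_{\{1,\dots,s\}}\ge\delta$, or $H_t$ fails and (6) gives $\rho_{\{t+1,\dots,k\}}\ge\delta$. In both cases (5) gives $\rho_I<\delta$, and then (6) gives $\rho_{I^c}\ge\delta$. This proves (8).

If $I=\{j\}$, then given $\eta_{I^c}$ the vector $Y$ lies on a line. By S3, at most two labels are possible, so $\mathbb P(\rho_{I^c}<\delta^2)\le2\delta^2$. With (8), this yields
$$\mathbb P(R_{\{j\}})=O(\theta). \tag{9}$$
These $k$ events cover $\Lambda$. Hence $M=O(k\theta)$, which is the second bound of the lemma.

**Step III.** We show that, within $\Lambda$, the event $R_I$ is nearly determined by the sources in $I$ alone.

Define
$$\varphi(u)=\mathbb P(\rho_{I^c}<\delta^2\mid\eta_I=u),\qquad \psi(u)=\mathbb P(\rho_{I^c}\ge\delta\mid\eta_I=u).$$
Let $u,v,v'$ be independent, with $u$ distributed as $\eta_I$ and $v,v'$ as $\eta_{I^c}$. Then $\mathbb E[\varphi\psi]$ is the probability that $\rho_{I^c}<\delta^2$ at $(u,v)$ and $\rho_{I^c}\ge\delta$ at $(u,v')$.

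Fix $v,v'$. At most $1/\delta$ labels have conditional probability at least $\delta$ given $v'$. Fix one of them, $a$, and let $u$ range over $\{u:Y(u,v')\in K_a\}$. On this set, $Y(u,v)$ takes at most two labels. Otherwise it would take two distinct labels $b,c\ne a$, at points $u_1,u_2$, and the identity
$$Y(u_1,v)-Y(u_2,v)=Y(u_1,v')-Y(u_2,v')$$
would contradict S2.

Each of these labels contributes only if its conditional probability given $v$ is below $\delta^2$. Therefore
$$\mathbb E[\varphi\psi]\le\delta^{-1}\cdot2\delta^2=2\delta,\qquad \mathbb E\min(\varphi,\psi)\le\sqrt{2\delta}.$$
Let $F_I=\{\varphi(\eta_I)>\psi(\eta_I)\}$. This event is defined on the whole probability space and depends only on $\eta_I$. By construction,
$$\mathbb P(\rho_{I^c}<\delta^2,\ F_I^c)+\mathbb P(\rho_{I^c}\ge\delta,\ F_I)=\mathbb E\min(\varphi,\psi)=O(\theta).$$
Combining this with (8) gives
$$R_I\lesssim F_I,\qquad \Lambda\setminus R_I\lesssim F_I^c. \tag{10}$$

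**Step IV.** We choose the blocks and conclude.

Let $N=\lceil\theta^{-2/3}\rceil$, $t_0=0$ and $t_N=k$. For $0<i<N$, let $t_i$ be the first $t$ with $\mathbb P(H_t)\ge iM/N$. By (9), $\mathbb P(H_{t_i})=iM/N+O(\theta)$.

Write $R_i,F_i$ for the events of the block $\{t_{i-1}+1,\dots,t_i\}$. Both are empty if the block is empty. By (7),
$$\mathbb P(R_i)\le1/N+O(\theta)=O(\theta^{2/3}).$$

By (7) and (10), the following holds on $\Lambda$ outside an event of probability $O(N\theta)=O(\theta^{1/3})$. Exactly one $R_i$ occurs, and $F_l$ occurs if and only if $l=i$. The events $F_i$ are independent. With $p_i=\mathbb P(F_i)$ and $\lambda=\sum_ip_i$, we obtain
$$M\le\sum_i\min\Big\{O(\theta^{2/3}),\ p_i\prod_{l\ne i}(1-p_l)\Big\}+O(\theta^{1/3}).$$
The second entry of each minimum is at most $p_ie^{p_i-\lambda}$.

If $\lambda\ge4$, the sum is at most $\lambda e^{1-\lambda}<1/e$. If $\lambda<4$, at most $4\theta^{-1/3}$ indices have $p_i>\theta^{1/3}$, and they contribute $O(\theta^{1/3})$ in total. The remaining indices contribute at most
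$$e^{\theta^{1/3}}\lambda e^{-\lambda}\le1/e+O(\theta^{1/3}).$$
Since $\theta^{1/3}=\alpha^{1/72}$, the proof is complete. ∎

### A.6 Proof of Theorem 5

**Step I.** We construct the distribution.

Let $d=m-1$ and $n=\lfloor e^{d/405}\rfloor$, with $m$ large enough that $n\ge4$. There exist maps $\sigma_1,\dots,\sigma_d:\{1,\dots,n\}\to\{0,1,2\}$ such that every assignment of values to four distinct arguments is realized by some $\sigma_i$. Indeed, independent uniformly random maps fail with probability at most
$$81\binom n4\Big(\frac{80}{81}\Big)^d\le\frac{81}{24n}<1.$$

Let the cause $[\xi]_1$ be uniform on $(0,n)$. Define the effects by
$$[\xi]_{i+1}=\sigma_i\big(\lceil[\xi]_1\rceil\big)+U_i,\qquad i=1,\dots,d,$$
with independent noises $U_i$ uniform on $(0,1)$. The density $p$ is uniform on $n$ unit cubes. Its entropy and that of the cause both equal $\log n$, and each effect has entropy at most $\log3$. So $\mathrm{TC}(p)\le d\log3$.

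Each of the disjoint sets
$$Z_a=\{z:\ \sigma_i(a)<[z]_{i+1}<\sigma_i(a)+1\ \text{ for all }i\le d\}$$
has $p$-probability $1/n$.

**Step II.** We check separation.

Represent $q\in\mathcal P_{m,k}$ by (2), and put $K_a=f^{-1}(Z_a)$. If $\sigma_i(a)<\sigma_i(b)$, then every point of $K_a$ has a smaller $(i+1)$-th coordinate than every point of $K_b$. Each condition follows by choosing $i$ suitably.

- For S1, suppose that the two sides share no label. Give the labels of $y_1,y_2$ the value $0$ and those of $y_3,y_4$ the value $2$. The sums then differ in that coordinate.
- For S2, give $b,a,c$ the values $0,1,2$. In that coordinate, any two points of $K_a$ lie strictly between any point of $K_b$ and any point of $K_c$. Their difference is therefore smaller in absolute value.
- For S3, suppose that three collinear points have distinct labels. Give the middle one the value $2$ and the others the value $0$. This contradicts the monotonicity of a coordinate along a line.

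**Step III.** We apply Lemma 7.

Put $\alpha=n^{-1/2}$, and let $B$ be the union of those $Z_a$ with $q(Z_a)\le\alpha$. At most $\sqrt n$ sets are omitted, and a subfamily of a separated family is separated. Hence
$$p(B)\ge1-n^{-1/2},\qquad q(B)\le\min\big\{1/e+O(n^{-1/144}),\ O(kn^{-1/48})\big\}.$$
This proves the bound on total variation.

Let $\mathsf h$ denote the binary entropy. Data processing gives
$$D_{\rm KL}(p,q)\ge p(B)\log\frac1{q(B)}-\mathsf h(p(B)).$$
The first bound on $q(B)$ makes the right side at least $1-O(n^{-1/144})$. If $k\le n^{1/96}$, the second makes it at least $\frac1{96}\log n-O(1)$. Since $\log n=m/405+O(1)$, the theorem follows for a sufficiently small absolute constant $c$. ∎
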